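# Approximating the Interpolation Threshold of Deep ReLU Networks is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks memorize any $N$ well-separated input-label pairs with about $\sqrt N$ parameters, but a particular dataset may need far fewer. We prove that the smallest sufficient number is NP-hard to approximate within $N^{1/18-\eta}$ for every $\eta>0$, under randomized reductions. This holds for one-dimensional inputs, with no restriction on the architecture or the real weights. Consequently, unless NP = RP, width-3 networks with $P$ parameters cannot be efficiently learned, even weakly, by networks with $P^{9/8-\eta}$ parameters. We also prove inapproximability for the number of neurons and for the width at a fixed depth.

## 1 Introduction

The size at which a network first fits its training data, called the interpolation threshold, is a basic quantity in deep learning. It locates the peak of the double descent curve (Belkin et al., 2019), and it limits what pruning or architecture search can achieve without training error.

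Its worst-case value is well understood. Park et al. (2021) showed that depth allows $N$ separated pairs to be memorized with $O(N^{2/3})$ parameters, even at width 3. Vardi et al. (2022) improved this to $\tilde O(\sqrt N)$, which is optimal up to logarithmic factors. These bounds treat all labels as noise, whereas one hopes for a much smaller network when the labels have structure.

This raises an algorithmic question: can the smallest network for a *given* dataset be found, at least approximately? Training has been known to be NP-hard for over thirty years, but the reductions typically prescribe a small or shallow architecture. They do not constrain an algorithm that may choose any depth and use polynomially more parameters than necessary. We show that the problem stays NP-hard with this freedom, and our main tool is sub-linear memorization itself.

### 1.1 Summary of results

**Definition 1.** The *interpolation threshold* of a dataset is the least number of parameters of a ReLU network, of any architecture and with real weights, that memorizes it.

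**Theorem 1 (Informal).** *It is NP-hard to distinguish one-dimensional datasets that a width-3 network memorizes with about $N^{4/9}$ parameters from those on which 51% accuracy requires about $N^{1/2}$ parameters.*

Datasets of the second kind are essentially as expensive as random labels. So an efficient algorithm cannot always beat generic memorization by more than a logarithmic factor, even when a polynomially smaller network exists.

To see where memorization enters, suppose that a reduction produces datasets whose labels can be predicted from $S$ stored bits in one case and require $gS$ bits in the other. For Boolean circuits this is already a gap in size. A network with $P$ real parameters, however, can hold about $P^2$ bits. The lower bound therefore shrinks to $\sqrt{gS}$, which is below $S$ unless $g>S$. The technique of Park et al. takes the same square root in the first case, at only an additive cost for the length of the input. This restores a gap of $\sqrt g$.

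The hardness does not depend on counting parameters.

**Theorem 2 (Informal).** *The least number of neurons that memorizes a one-dimensional dataset is NP-hard to approximate within $N^{1/39-\eta}$.*

The small networks behind these two theorems are very deep. A weaker gap survives at constant depth.

**Theorem 3 (Informal).** *At every sufficiently large fixed depth, the least width that memorizes a one-dimensional dataset is NP-hard to approximate within any constant factor.*

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the theorems formally. Section 5 builds the hard datasets and derives Theorems 1 and 2 from six lemmas. The appendices prove these lemmas and Theorem 3.

## 2 Related works

**Number of parameters for memorization.** Park et al. (2021) shrink the range $\Delta$ of scalar inputs by piecewise translations, using $O(\log\Delta)$ layers. They then read the label from a long binary word, by the bit extraction method of Bartlett et al. (2019). Their width-3 networks keep two numbers in two neurons and run tests in the third. Our Lemmas 8 and 9 adapt this design. The lookup rates in Lemma 8(i) match known ones (Bartlett et al., 2019; Shen et al., 2022). Yang and Yang (2026) study worst-case memorization in terms of width and depth.

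**Hardness of training a given architecture.** NP-hardness goes back to Judd (1988) and Blum and Rivest (1992). For one hidden ReLU layer, Froese and Hertrich (2023) proved NP-hardness with two inputs, and Bertschinger et al. (2023) proved $\exists\mathbb R$-completeness with two inputs and two outputs. Doron-Arad (2025) proved lower bounds for deep networks with non-standard activations. He listed ReLU activations, approximate training and learning as open directions. Doron-Arad and Mossel (2026) study deep training in the bit model.

**Hardness of minimizing the size.** Exact minimization is NP-hard for threshold networks (Lin and Vitter, 1991). Lee (2026) proved NP-hardness, in every fixed dimension, of exactly minimizing the neurons of a ReLU network with two hidden layers under an $L^p$ error constraint. In unbounded dimension, Khot and Saket (2011) showed that an intersection of two halfspaces is hard to learn by any function of a constant number of halfspaces. Unbounded dimension also makes it hard to choose which coordinates to read (Amaldi and Kann, 1998), a difficulty that is absent for scalar inputs. We know of no earlier NP-hardness of approximation for unrestricted architectures in fixed dimension.

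Cryptographic assumptions exclude all efficient hypotheses (Daniely and Vardi, 2021). There are barriers to basing so strong a conclusion on NP-hardness (Applebaum et al., 2008).

**Sources of our reduction.** The closest work is that of Hirahara (2022), who proved NP-hardness of learning programs and circuits with a sub-polynomial gap. We take from him the idea of secret-sharing the label and masking the shares with random keys that a predictor must store. We use the linear secret sharing of Karchmer and Wigderson (1993), and analyze inner-product masks by the density argument of Göös et al. (2016).

The polynomial gap for linear systems (Lemma 4) is not ours. As far as we know, its power-sum construction originates in OpenAI's 2026 hardness proof for the closest vector problem. Gao (2026) explains a version due to Song. We include a full proof because our exponents depend on its parameters.

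## 3 Problem setup

Logarithms are binary, and $[n]=\{0,\dots,n-1\}$. A *dataset* consists of $N$ pairs $(x_i,y_i)\in[\Delta]\times\{0,1\}$ with distinct inputs, written in binary. Such inputs are $\Delta$-separated in the sense of Park et al.

A *network* is a simple directed acyclic graph with one input node, $U$ hidden ReLU neurons and one affine output neuron. Every edge has a real weight, and every neuron has a real bias. The number of weights and biases is $P$. The depth $L$ is the largest number of hidden neurons on a path. Our lower bounds apply to all such networks. The networks we construct are layered and fully-connected, and their width is the size of the largest hidden layer.

A network $f$ *memorizes* the dataset if $f(x_i)=y_i$ for all $i$. Its *classifier* is $x\mapsto\mathbf 1[f(x)\ge1/2]$, and its *accuracy* is the fraction of pairs classified correctly.

**Definition 2.** Two cases, Yes and No, are *NP-hard to distinguish* if a randomized polynomial-time algorithm maps satisfiable 3-CNF formulas to Yes instances always, and unsatisfiable ones to No instances with probability $1-o(1)$.

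Throughout, $\varepsilon\in(0,1/2)$ is an arbitrary fixed rational number.

## 4 Main results

### 4.1 Hardness for unrestricted architectures

**Theorem 1.** *For every $\eta\in(0,1/18)$ there is $c>0$ such that the following cases are NP-hard to distinguish, for datasets with $\log\Delta\le N^{4/9+\eta}$.*

- *Yes: a fully-connected network of width 3 with at most $N^{4/9+\eta}$ parameters memorizes the dataset.*
- *No: every network with at most $c\sqrt{N/\log N}$ parameters has accuracy at most $1/2+\varepsilon$.*

The No case is tight up to a logarithmic factor. The compression step of Park et al. maps the inputs to distinct integers of size $O(N^2)$ with $O(\log\Delta)$ parameters. The construction of Vardi et al. (2022) then memorizes any labels with $O(\sqrt{N\log N})$ more.

**Theorem 2.** *For every $\eta\in(0,1/39)$ there is $c>0$ such that the following cases are NP-hard to distinguish, for datasets with $\log\Delta\le N^{4/13+\eta}$.*

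- *Yes: a fully-connected network with at most $N^{4/13+\eta}$ hidden neurons memorizes the dataset.*
- *No: every network with at most $c(N/\log N)^{1/3}$ hidden neurons has accuracy at most $1/2+\varepsilon$.*

### 4.2 Hardness at constant depth

**Theorem 3.** *There is a universal constant $L_0$ such that, for every $A\ge1$, the following cases are NP-hard to distinguish, given an integer $W$ and a dataset with $\Delta\le N^4$.*

- *Yes: a fully-connected network of width $W$ and depth $L_0$ memorizes the dataset.*
- *No: every network of depth at most $A$ with at most $AW^2$ parameters has accuracy at most $1/2+\varepsilon$.*

A fully-connected network of depth $L$ and width $aW\ge3$ has at most $2a^2LW^2$ parameters. Hence the least width is inapproximable within any constant $a$, at every fixed depth $L\ge L_0$.

### 4.3 Discussions on Theorems 1–3

**Consequence for learning.** Suppose that a polynomial-time PAC learner for width-3 networks with $P$ parameters returns a rational network with at most $P^{9/8-\eta'}$ parameters and accuracy above $1/2+\varepsilon$, for some $\eta'>0$. Take a dataset from Theorem 1 with $\eta$ small enough. Run the learner on the uniform distribution over it with $P=N^{4/9+\eta}$, and check the size and accuracy of the output. This distinguishes the two cases, so NP $\subseteq$ BPP and therefore NP = RP.

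**Limitations.** The reductions are randomized, and we do not claim that the exponents or $L_0$ are optimal. The small networks in Theorems 1 and 2 use high-precision weights, as sub-linear memorization requires.

## 5 Dataset construction for proof of Theorems 1 and 2

### 5.1 Proof outline

We turn a formula into a linear system that has a sparse solution exactly when the formula is satisfiable. We take many copies of the system and give every unknown a random key. An input names a copy and lists masked shares of its label. The label can be recovered from the keys on the support of any solution.

If a sparse solution exists, a deep network stores the few relevant keys and looks them up. Otherwise, no fixed classifier predicts the labels, except with exponentially small probability over the keys. A union bound then covers all small networks.

### 5.2 Constructing target dataset

**Turning a formula into a linear system.** The *weight* of a binary vector is its number of ones. Appendix C proves the following lemma.

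**Lemma 4.** *Given a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, and an integer $g\ge\nu$, one can construct in time $g^{O(1)}$ a system $H\alpha=b$ over $\mathbb F_2$ with $k=O(\nu^5g^4)$ unknowns and $b\neq0$, and an integer $w\ge1$, with the following properties. If the formula is satisfiable, some solution has weight at most $w$. Otherwise, no solution has weight at most $gw/(2\nu)$.*

**Turning linear systems into a dataset.** A *test family* consists of a finite set of items and a nonempty set $\mathcal E\subseteq[m]$ of tests. Test $e$ has $k$ distinct items $i_{e,1},\dots,i_{e,k}$ and a binary system $H_e\alpha=b_e$ in $k$ unknowns. A set $B$ of items *passes* $e$ if some solution has $\alpha_j=0$ whenever $i_{e,j}\notin B$.

Put $\lambda=2\lceil\log(8k/\varepsilon^2)\rceil$ and $\ell=k(\lambda+1)$. Give each item $i$ an independent uniform key $F_i\in\mathbb F_2^\lambda$. For fixed keys $F$, an *example* $(e,\xi,y)$ is drawn as follows. Choose a test $e$, a binary vector $r$ indexed by the rows of $H_e$, and $z_1,\dots,z_k\in\mathbb F_2^\lambda$, all uniformly. Working over $\mathbb F_2$, set
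$$y=\langle b_e,r\rangle,\qquad c_j=(H_e^\top r)_j+\langle z_j,F_{i_{e,j}}\rangle,\qquad \xi=(z_1,c_1,\dots,z_k,c_k).$$
Every solution $\alpha$ of $H_e\alpha=b_e$ satisfies
$$y=\sum_{j:\alpha_j=1}\big(c_j+\langle z_j,F_{i_{e,j}}\rangle\big).\tag{1}$$
Draw $N$ independent examples with the same keys, and read each $\xi$ as an integer in $[2^\ell]$. For $i\in[N]$, the $i$-th example gives the input
$$x_i=(e2^\ell+\xi)N+i$$
and its label $y$. These inputs are distinct and lie in $[\Delta]$, where $\Delta=m2^\ell N$.

Call the family *sound* if every set of at most $N/\lambda$ items passes at most an $\varepsilon/2$ fraction of the tests.

**Lemma 5.** *Fix a sound family and a function $h(e,\xi)\in\{0,1\}$. With probability at least $1-2^{-N/2}$ over the keys, a random example satisfies $\Pr[h(e,\xi)=y]\le1/2+\varepsilon/2$.*

**Counting networks with real weights.** Define the *capacity* of a network on $[\Delta]$ as
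$$\kappa=P\big(\log\Delta+(L+1)\log(2P)\big).$$

**Lemma 6.** *There is a universal $C_0$ such that, for every $K\ge1$, the networks of capacity at most $K$ have at most $2^{C_0K}$ distinct classifiers on $[\Delta]$.*

In the bound of Bartlett et al. (2019), the depth multiplies $\log\Delta$. The argument of Goldberg and Jerrum (1995) avoids this, but pays for the number of neurons in place of the depth. Lemma 6 combines the two advantages. With $c_0=1/(4C_0)$, it gives the No case.

**Lemma 7.** *If the family is sound, then with probability $1-o(1)$ as $N\to\infty$, every network of capacity at most $c_0\varepsilon^2N$ has accuracy at most $1/2+\varepsilon$ on the dataset.*

**Storing the keys with sub-linear parameters.** For the Yes case, the network must look up a record without destroying the rest of its input. It then evaluates (1).

**Lemma 8.** *Let $T:[\mu]\to[2^s]$ with $s\ge1$. On any finite subset of $[0,\mu)$, the map $u\mapsto(u\bmod1,\,T(\lfloor u\rfloor))$ is computed exactly by each of the following:*

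*(i) a fully-connected network of any given width $W\ge3$ and depth*
$$O\Big(1+\sqrt{\frac{\mu s}{W^2\log W}}+\frac{s+\log\mu}{\log W}\Big);$$

*(ii) a fully-connected network with $O((\mu s)^{1/3}+s+\log\mu)$ hidden neurons.*

**Lemma 9.** *Let $I\subseteq\{1,\dots,\ell\}$ have size $s\ge1$. On any finite set of pairs $(u,v)\in[0,1)\times[2^s]$, a network of width 3 and depth $O(\ell)$ computes the inner product modulo 2 of the binary digits of $u$ in positions $I$ with the $s$ binary digits of $v$.*

The constants in Lemmas 8 and 9 are universal. Appendix A proves Lemmas 5–9.

### 5.3 Choosing the parameters

Constants in this subsection may depend on $\varepsilon$ and $\eta$, and we may assume that $\nu$ is large. Apply Lemma 4 with $g=\nu^a$ for a large integer constant $a$. Let $N=g^9$ for Theorem 1, and $N=g^{13}$ for Theorem 2. The test family consists of
$$\mu=\Big\lceil\frac{4\nu N}{\varepsilon\lambda gw}\Big\rceil$$
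copies of the system on disjoint sets of items, with $\mathcal E=[\mu]$. The construction takes polynomial time. Both $\ell$ and $\log\Delta$ are $O(\Phi)$, where
$$\Phi=\nu^5g^4\log g=g^{4+5/a+o(1)}.$$

**Satisfiable formulas.** Fix one solution $\alpha$ of weight at most $w$, and use it in every copy. Let $I$ be the positions in $\xi$ of the blocks $(z_j,c_j)$ with $\alpha_j=1$, and let $s=|I|$. Let $T(e)$ be the concatenation of the corresponding blocks $(F_{i_{e,j}},1)$. By (1), the label is the inner product modulo 2 of $\xi_I$ and $T(e)$.

The number $u=x_i/(2^\ell N)$ has integer part $e$, and its fractional part begins with the digits $\xi$. So the networks of Lemmas 8 and 9 compose to memorize the dataset. Since $s\le\min\{\ell,w(\lambda+1)\}$, we have
$$\mu s\le\frac{8\nu N}{\varepsilon g}+\ell.$$
For $N=g^9$, Lemma 8(i) with $W=3$ gives $O(\Phi)$ parameters in total. For $N=g^{13}$, Lemma 8(ii) gives $O(\Phi)$ neurons. When $a$ is large, these quantities and $\log\Delta$ are at most $N^{4/9+\eta}$ and $N^{4/13+\eta}$, respectively.

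**Unsatisfiable formulas.** Passing a test requires more than $gw/(2\nu)$ items of its own copy. Thus $N/\lambda$ items pass at most $2\nu N/(\lambda gw)\le\varepsilon\mu/2$ tests, and the family is sound.

For Theorem 1, use $\log\Delta\le\sqrt N$ and $L+1\le P$. A network with $P\le c\sqrt{N/\log N}$ then has capacity $O(cN)$, for $c\le1$. For Theorem 2, use $\log\Delta\le N^{1/3}$, $L\le U$ and $P\le(U+2)^2$. A network with $U\le c(N/\log N)^{1/3}$ again has capacity $O(cN)$. Choosing $c$ small and applying Lemma 7 proves both theorems. ∎

## 6 Conclusion

The smallest deep ReLU network that fits a dataset is NP-hard to approximate within a polynomial factor, even on the real line. The proof works because sub-linear memorization nearly attains the counting bound for real weights, so a gap in stored bits becomes a gap in network size. The best exponent remains open, as does the case of smooth sigmoidal activations.

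## Appendix A. Proof of lemmas for Theorems 1 and 2

### A.1 Proof of Lemma 5

Let $E$ be the set of key assignments under which $h$ succeeds with probability above $1/2+\varepsilon/2$. Suppose that $E$ has density at least $2^{-N/2}$. Choose an inclusion-maximal set $B$ of items for which some value $\phi$ satisfies
$$\Pr_{F\in E}[F_B=\phi]\ge2^{-\lambda|B|/2}.$$
The empty set qualifies, so $B$ exists. The left side is at most $2^{N/2-\lambda|B|}$, which gives $|B|\le N/\lambda$.

From now on, $F$ is uniform on $E'=\{F\in E:F_B=\phi\}$. By maximality, the keys of any nonempty set $J$ of items outside $B$ take each joint value with probability at most $2^{-\lambda|J|/2}$.

Fix a test $e$ that $B$ does not pass. Let $O=\{j:i_{e,j}\notin B\}$, and put $t_j=\langle z_j,F_{i_{e,j}}\rangle$ for $j\in O$. For nonempty $J\subseteq O$, define $\beta_J(z)=\mathbb E_F(-1)^{\sum_{j\in J}t_j}$. If $F'$ is an independent copy of $F$, orthogonality of characters gives
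$$\mathbb E_z\,\beta_J(z)^2=\Pr\big[F_{i_{e,j}}=F'_{i_{e,j}}\text{ for all }j\in J\big]\le2^{-\lambda|J|/2}.$$
Let $t^*$ be uniform on $\mathbb F_2^O$ and independent of $z$. By Cauchy–Schwarz, Parseval and Jensen, the total variation distance between $(z,t)$ and $(z,t^*)$ is at most
$$\tfrac12\,\mathbb E_z\Big(\sum_{J\ne\emptyset}\beta_J(z)^2\Big)^{1/2}\le\tfrac12\big((1+2^{-\lambda/2})^k-1\big)^{1/2}\le\frac\varepsilon4.$$
The last step uses $k2^{-\lambda/2}\le\varepsilon^2/8$.

The pair $(\xi,y)$ is a function of $(z,t,r)$, and $r$ is independent of $(z,t)$. Since $B$ does not pass $e$, the vector $b_e$ is outside the span of the columns of $H_e$ with indices outside $O$. Hence $y$ is uniform and independent of $((H_e^\top r)_j)_{j\notin O}$. With $t^*$ in place of $t$, the string $\xi$ would therefore be independent of $y$. So $h$ succeeds on this test with probability at most $1/2+\varepsilon/4$.

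By soundness, $B$ passes at most an $\varepsilon/2$ fraction of the tests. The average success probability over $E'$ is thus at most $1/2+\varepsilon/4+\varepsilon/4$. This contradicts $E'\subseteq E$. ∎

### A.2 Proof of Lemma 6

We use two facts about real polynomials of degree at most $D$ in $P$ variables.

- Any $M\ge P$ of them have at most $2(2eMD/P)^P$ sign vectors $(\mathbf 1[p_j\ge0])_j$ (Anthony and Bartlett, 1999, Theorem 8.3).
- The common zero set of any number of them has at most $(2D)^P$ connected components (Milnor, 1964).

Fix a graph with $P$ parameters, and put $D=L+1\le P$. The *pattern* of an input records which neurons have nonnegative pre-activation, where $1/2$ is subtracted at the output. We bound the number of realizable tuples $\Pi=(\pi_x)_{x\in[\Delta]}$ of patterns.

**Patterns on $P$ inputs.** Sort the neurons into at most $D$ levels by the longest path ending at them. Once the patterns on earlier levels are fixed, the pre-activations on the next level, over $P$ given inputs, are at most $P^2$ polynomials of degree at most $D$ in the parameters $\theta$. These inputs therefore have at most $(4ePD)^{PD}$ joint patterns.

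**Reduction to $P$ inputs.** This step uses a perturbation in the manner of Warren (1968). For an input $x$, a pattern $\pi$ and a neuron $v$, compute the pre-activation of $v$ with each ReLU replaced by the identity or by zero according to $\pi$. Negate it if $\pi(v)=0$, and call the resulting polynomial $p_{x,\pi,v}(\theta)$. By induction along the graph, $\theta$ realizes $\Pi$ whenever all $p_{x,\pi_x,v}(\theta)$ are positive.

Conversely, every realizable $\Pi$ has such a $\theta$. Start from any realization and raise the biases slightly, one at a time, in reverse topological order. Each change makes the inequalities of its own neuron strict and does not affect earlier neurons. If it is small enough, it also preserves the strict inequalities of later neurons.

Choose $\delta_{x,\pi,v}>0$ so small that the closed set
$$S_\Pi=\{\theta:p_{x,\pi_x,v}(\theta)\ge\delta_{x,\pi_x,v}\text{ for all }x,v\}$$
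is nonempty for every realizable $\Pi$. These sets are pairwise disjoint. A polynomial image of $\mathbb R^P$ in $\mathbb R^{P+1}$ has measure zero. So for a generic choice of the $\delta$'s, no $P+1$ of the equations $p_{x,\pi,v}=\delta_{x,\pi,v}$ hold simultaneously.

Take a point of $S_\Pi$ whose set $I$ of tight constraints is maximal, so that $|I|\le P$. Let $Z$ be the connected component containing this point of the solution set of the equations in $I$. By maximality, all other constraints of $S_\Pi$ are slack on $Z\cap S_\Pi$. This intersection is therefore both open and closed in $Z$, and so $Z\subseteq S_\Pi$. Thus the pair $(I,Z)$ determines $\Pi$.

The set $I$ is specified by a list of $P$ inputs, a realizable joint pattern on them, and a neuron or a blank for each entry of the list. The number of realizable $\Pi$ is consequently at most
$$\Delta^P(4ePD)^{PD}(P+1)^P(2D)^P=2^{O(\kappa)}.$$
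Finally, there are $2^{O(P\log(2P))}$ graphs with $P$ parameters. Summing over the graphs with $\kappa\le K$ proves the lemma. ∎

### A.3 Proof of Lemma 7

By Lemma 6, there are at most $2^{\varepsilon^2N/4}$ classifiers $h$ to consider. Apply Lemma 5 to each function $(e,\xi)\mapsto h((e2^\ell+\xi)N+i)$ with $i\in[N]$. Except with probability $N2^{\varepsilon^2N/4-N/2}=o(1)$ over the keys, all these functions succeed with probability at most $1/2+\varepsilon/2$.

Fix such keys. The examples are independent, so Hoeffding's inequality bounds the probability that a given $h$ has accuracy above $1/2+\varepsilon$ by $\exp(-\varepsilon^2N/2)$. The union bound over $h$ is again $o(1)$. ∎

### A.4 Tools for proving Lemmas 8 and 9

We describe networks as programs acting on a vector of real registers, with finitely many possible initial states. Affine maps of the state are free. They may create, reset or delete registers.

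A *guarded addition* has the form "if $G$, add $\phi\cdot d$ to the state." Here $G$ is a conjunction of at most two affine inequalities, and $d$ is a fixed vector. The affine function $\phi$ must be nonnegative on the reachable states satisfying $G$. A *round* performs several guarded additions simultaneously. Its width is the number of registers plus the number of additions.

**Claim 10.** *Three ReLU layers of width $W$ implement a round of width $W$ exactly.*

*Proof.* There are finitely many states, so each guard can be written as $\phi_1\ge0$ and $\phi_2\ge0$. A register $u$ passes through a layer as $\mathrm{ReLU}(u+C)-C$ for large $C$. Each addition uses one neuron per layer:
$$t_1=\mathrm{ReLU}(-\phi_1),\qquad t_2=\mathrm{ReLU}(Ct_1-\phi_2),\qquad t_3=\mathrm{ReLU}(\phi-C't_2).$$
For large $C$, we have $t_2=0$ exactly when the guard holds. Taking $C'$ large then gives $t_3=\phi\cdot\mathbf 1[G]$. ∎

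**Claim 11 (Folding).** *Let $W\ge3$, $\gamma\in\{0,1\}$ and $0\le u<2^b$. The map $(u,v)\mapsto(u\bmod1,\,v+\gamma\lfloor u\rfloor)$ takes $O(1+b/\log W)$ rounds of width at most $W$.*

*Proof.* Let $R=\lfloor\log(W-1)\rfloor$. For $p=\lceil b/R\rceil-1,\dots,0$, use one round with the additions "if $u\ge j2^{pR}$, add $2^{pR}(-1,\gamma)$" for $1\le j<2^R$. After this round, $0\le u<2^{pR}$. ∎

We say that we *fold $u$* when $\gamma=0$, and *fold $u$ into $v$* when $\gamma=1$.

**Claim 12 (Loading).** *Let $W\ge3$, $0\le u<M$ and $\omega_0,\dots,\omega_{M-1}\ge0$. The map $(u,v)\mapsto(u,\,v+\omega_{\lfloor u\rfloor})$ takes $O(1+M/W^2)$ rounds of width at most $W$.*

*Proof.* For $W\le4$, use the $M$ rounds "if $a\le u<a+1$, add $\omega_a$ to $v$."

Otherwise, let $h=\lfloor(W-3)/2\rfloor$ and pad $\omega$ with zeros. Treat each segment $[a,a+h^2)$, for $a=0,h^2,2h^2,\dots$, as follows. Create registers $t,\chi_0,\dots,\chi_{h-1}$ equal to zero, and let $G_i$ be the guard $a+ih\le u<a+(i+1)h$. Run three rounds:

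1. For $i\in[h]$: if $G_i$, add $u-a-ih$ to $t$.
2. For $j\in[h]$: if $j\le t<j+1$, add $1$ to $\chi_j$.
3. For $i\in[h]$: if $G_i$, add $\sum_j\omega_{a+ih+j}\chi_j$ to $v$.

Then delete the new registers. This adds $\omega_{\lfloor u\rfloor}$ to $v$ if $u$ lies in the segment, and nothing otherwise. The width is $2h+3\le W$. ∎

### A.5 Proof of Lemma 8

Fix an integer $1\le B\le\mu$, and extend $T$ by zeros. Pack $B$ records into each of the words
$$\omega_a=\sum_{j\in[B]}T(aB+j)\,2^{-(j+1)s}\in[0,1),\qquad a\in[\lceil\mu/B\rceil].$$
Write the input as $aB+i+\rho$ with $i\in[B]$ and $\rho\in[0,1)$. Start with $v=0$ and proceed as follows.

1. Divide $u$ by $B$, load $\omega_a$ into $v$, fold $u$, and multiply $u$ by $B$. The state is $(i+\rho,\omega_a)$.
2. For $j\in[B]$: if $j\le u<j+1$, add $(2^{js}-1)v$ to $v$. Perform $W-2$ of these additions per round. Now $v=2^{is}\omega_a<2^{Bs}$.
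3. Fold $u$ and fold $v$. Now $u=\rho$, and the first $s$ binary digits of $v$ are those of $T(aB+i)$.
4. Multiply $v$ by $2^s$, fold $v$ into $u$, reset $v$ to zero, and fold $u$ into $v$. The state is $(\rho,T(aB+i))$.

Loading takes $O(1+\mu/(BW^2))$ rounds. Everything else takes $O(1+(Bs+\log\mu)/\log W)$ rounds. Choosing $B=\lceil\sqrt{\mu\log W/(sW^2)}\,\rceil$ and applying Claim 10 gives (i).

For (ii), load at width $W=\lceil(\mu s)^{1/3}\rceil+2$ with $B=\lceil\mu/W^2\rceil$, and run everything else at width 3. The number of neurons is $O(W+Bs+\log\mu)$, which is the stated bound. ∎

### A.6 Proof of Lemma 9

Process the positions $1,\dots,\ell$ in order, as follows.

1. Double $u$, so that the current digit is $\mathbf 1[u\ge1]$.
2. If the position is in $I$, let $2^p$ be the place value of the matching digit of $v$. Run "if $u\ge1$ and $v\ge2^p$, add $1/(s+1)$ to $v$." Then run "if $v\ge2^p$, subtract $2^p$ from $v$."
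3. Run "if $u\ge1$, subtract $1$ from $u$."

The exponents $p$ occur in the order $s-1,\dots,0$. The added fractions total less than one, so they never affect a test on $v$. At the end, $(s+1)v\in[s+1]$ is the integer inner product. Move it to $u$, reset $v$, and load $\omega_a=a\bmod2$. This takes $O(\ell)$ rounds of width 3 in total. ∎

## Appendix B. Proof of Theorem 3

A Label Cover instance is a bipartite graph with a map $\phi_e:\Sigma\to\Sigma$ on each edge. A labeling $\sigma$ satisfies the edge $e=(v,v')$ if $\phi_e(\sigma_v)=\sigma_{v'}$. We use the following standard result (Arora et al., 1998; Raz, 1998). For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish fully satisfiable biregular instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

We may assume that the graph is regular. To arrange this, replace each vertex by as many clones as there are vertices on the other side, and join all clones of adjacent vertices. Choosing a random clone of each vertex shows that the optimum is unchanged. Taking disjoint copies also preserves the optimum.

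Let
$$G=\lceil36A^2/(c_0\varepsilon^2)\rceil,\qquad\delta=\varepsilon^3/(256G^2),\qquad k=2|\Sigma|.$$
Then $\lambda$ and $\ell$ are constants. Let $W$ be the number of edges. We may assume that $W$ exceeds any given constant, and in particular that $W\ge2^{\ell+2\lambda}$. Put $S=W^2\lceil\log W\rceil$. Take enough disjoint copies of the instance that the resulting vertex set $V$ satisfies $S/2\le\lambda|V|\le S$. Set $N=G\lambda|V|$, so that $W^2\le N\le W^3$.

The items are $V\times\Sigma$. Each edge $(v,v')$ gives a test on the items $(v,a)$ and $(v',b)$, with the system
$$\sum_b\alpha_{v',b}=1,\qquad\sum_{a:\phi_e(a)=b}\alpha_{v,a}=\alpha_{v',b}\quad(b\in\Sigma).$$
Identify $V$ with $[|V|]$, and number this test $(v|V|+v')W+e_0$, where $e_0\in[W]$ is the original edge. Build the dataset of Section 5.2. Its range is $\Delta=|V|^2W2^\ell N\le N^4$, so $\log\Delta\le12\log W$.

**Satisfiable instances.** Use one satisfying labeling $\sigma$ in all copies. The indicator of $\{(v,\sigma_v),(v',\sigma_{v'})\}$ solves the system of the edge $(v,v')$. By (1), the label is therefore a fixed function of $e_0$, $\xi$, $F_{(v,\sigma_v)}$ and $F_{(v',\sigma_{v'})}$.

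Four scalings and foldings separate $v,v',e_0,\xi$ from the input. Two applications of Lemma 8(i), to the table $v\mapsto F_{(v,\sigma_v)}$ of at most $S$ bits, return the two keys. A third application, to a table of $W2^{\ell+2\lambda}\le W^2$ bits, returns the label. Run each step at width $\lfloor W/2\rfloor$, and carry the other values in the spare neurons. Since $\lambda\le\log W$ and $\log\Delta\le12\log W$, the total depth is bounded by a universal constant $L_0$.

**Unsatisfiable instances.** Let $B$ contain at most $N/\lambda=G|V|$ items, and write $B_v=\{a:(v,a)\in B\}$. At most an $\varepsilon/8$ fraction of the vertices have $|B_v|>8G/\varepsilon$. By regularity, they touch at most an $\varepsilon/4$ fraction of the edges.

If $B$ passes any other edge $(v,v')$, then $\phi_e(a)=b$ for some $a\in B_v$ and $b\in B_{v'}$. A random labeling from these lists satisfies that edge with probability at least $(\varepsilon/(8G))^2$. Such edges thus form at most a $\delta(8G/\varepsilon)^2=\varepsilon/4$ fraction, and the family is sound.

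For $W\ge2A$, a network of depth at most $A$ with at most $AW^2$ parameters has capacity at most
$$AW^2\big(12+3(A+1)\big)\log W\le18A^2S\le c_0\varepsilon^2N.$$
Lemma 7 gives the No case. ∎

## Appendix C. Proof of Lemma 4

We may assume that there is at least one clause and that no clause is empty. Put $J=15\nu g^2$. Let $\mathbb F$ be the field whose size $q$ is the least power of two above $34\nu^2g^2$, and choose distinct $a_1,\dots,a_\nu\in\mathbb F$.

A *type* $\tau=(C,\beta)$ is a clause $C$ together with an assignment $\beta$ to its variables that satisfies it. The unknowns are bits $\alpha_{\tau,p,y}$ for $p,y\in\mathbb F$. Thus $k\le7\nu q^2=O(\nu^5g^4)$. Set $w=\nu q$, and impose three conditions.

(a) For every $\tau$ and $0\le j\le J$, the function $p\mapsto\sum_y\alpha_{\tau,p,y}y^j$ is given by a polynomial $M_{\tau,j}\in\mathbb F[X]$ of degree at most $\nu j$. Here $0^0=1$.

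Let $\mathbb K=\mathbb F(X)$. Define a $\mathbb K$-linear functional on polynomials in $Y$ of degree at most $J$ by $\Lambda_\tau(Y^j)=M_{\tau,j}$.

(b) The functional $\sum_\beta\Lambda_{(C,\beta)}$ is the same for all clauses $C$, and it maps $1$ to $1$.

(c) For every type $(C,\beta)$, variable $i$ of $C$ and $j\le J$, the polynomial $\Lambda_{(C,\beta)}((Y-\beta_i)^j)$ is divisible by $(X-a_i)^j$.

Interpolation is linear, so these conditions are polynomially many affine equations over $\mathbb F$. Expanding them in a basis over $\mathbb F_2$ gives $H\alpha=b$, and (b) forces $b\ne0$.

**Satisfiable formulas.** Let $\sigma$ be a satisfying assignment. Choose $Q\in\mathbb F[X]$ of degree below $\nu$ with $Q(a_i)=\sigma_i$. Set $\alpha_{(C,\beta),p,y}=1$ exactly when $\beta=\sigma|_C$ and $y=Q(p)$. For each clause, one functional is evaluation at $Y=Q$ and the others vanish. Conditions (a)–(c) hold, and the weight is at most $w$.

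For the converse, let $\alpha$ be a solution of weight at most $gw/(2\nu)=gq/2$. We extract a satisfying assignment in three steps.

**Finding a recurrence for each type.** Fix $\tau$. Call $p$ *light* if $\alpha_{\tau,p,y}=1$ for at most $g$ values of $y$. At least $q/2$ points are light.

The matrix $(M_{\tau,i+j})_{0\le i<g,\,0\le j\le g}$ has more columns than rows. So it has a nonzero kernel vector whose entries are zero or signed minors, where the empty minor is $1$. This gives a nonzero $R\in\mathbb F[X,Y]$ with
$$\deg_YR\le g,\qquad\deg_XR\le2\nu g^2,\qquad\Lambda_\tau(RY^i)=0\quad(i<g).$$
At a light point $p$, we get $\sum_y\alpha_{\tau,p,y}R(p,y)y^i=0$ for $i<g$. By the Vandermonde determinant, $R(p,y)=0$ whenever $\alpha_{\tau,p,y}=1$. Hence, for every $i\le J-g$, the polynomial $\Lambda_\tau(RY^i)$ vanishes at all light points. Its degree is at most $2\nu g^2+\nu J<q/2$, so it is zero.

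Define $\tilde\Lambda_\tau(f)=\Lambda_\tau(f\bmod R)$ on all of $\mathbb K[Y]$. This functional vanishes on the ideal $(R)$, and it agrees with $\Lambda_\tau$ up to degree $J-g$. Let $R_\tau$ be the monic generator of the largest ideal in its kernel. Then $\deg R_\tau\le g$.

**Finding a factor shared by all clauses.** Consider the sums $\sum_\beta\tilde\Lambda_{(C,\beta)}$ for two clauses. Their difference vanishes on an ideal generated by a nonzero polynomial of degree at most $14g$. By (b), it also vanishes up to degree $J-g\ge14g$. It is therefore zero.

So all these sums equal one functional $\tilde\Lambda$, with $\tilde\Lambda(1)=1$. The largest ideal in its kernel is nonzero and proper. Let $\psi$ be a monic irreducible factor of its generator. For each clause $C$, this ideal contains $\prod_\beta R_{(C,\beta)}$. We can thus select one type $\tau=(C,\beta)$ per clause with $\psi\mid R_\tau$.

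**Reading off the assignment.** Fix a selected type $\tau=(C,\beta)$ and a variable $i$ of $C$. Put $Z=Y-\beta_i$, $\rho=\deg R_\tau\ge1$ and $d=\nu g^2$. By the definition of $R_\tau$, the bilinear form $\tilde\Lambda_\tau(fh)$ is nondegenerate on $\mathbb K[Y]/(R_\tau)$. So the polynomial matrix
$$\Gamma=\big(\Lambda_\tau(Z^{s+t})\big)_{s,t\in[\rho]}$$
has nonzero determinant. By (a), this determinant has degree at most $\nu\rho(\rho-1)<d$.

Write $Z^d\equiv\sum_{t<\rho}\gamma_tZ^t\pmod{R_\tau}$. Since $d+\rho\le J-g$, we have
$$\Gamma\gamma=\big(\Lambda_\tau(Z^{d+s})\big)_{s\in[\rho]}.$$
By (c), every entry on the right is divisible by $(X-a_i)^d$. Cramer's rule now shows that each $\gamma_t$ is regular and vanishes at $a_i$.

Let $\mathcal O\subset\mathbb K$ be the ring of rational functions regular at $a_i$, which is a unique factorization domain. The polynomial $Z^d-\sum_t\gamma_tZ^t$ is monic, lies in $\mathcal O[Y]$, and becomes $Z^d$ at $X=a_i$. By Gauss's lemma, its monic factor $\psi$ and the cofactor both lie in $\mathcal O[Y]$. Hence
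$$\psi(a_i,Y)=(Y-\beta_i)^{\deg\psi}.$$
The value $\beta_i$ thus depends only on $\psi$ and $i$, and not on the clause. The selected local assignments are consistent, and together they satisfy the formula. ∎
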